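# Polynomial and Exponential Smoothing Paths, with Augmented Lagrangian Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strictly feasible monotone linear complementarity problems, and the paths obtained by replacing the plus function with a smoothing function $p$. We assume that $p$ is asymptotic to the plus function, and that $p''$ is continuous, positive, and monotone in the tails. We prove that all such paths can be followed, from a point on the path and inside a multiplicative neighborhood, in a number of steps polynomial in the encoding length if and only if $p(s)(p(s)-s)$ and its reciprocal grow at most polylogarithmically. Up to logarithmic factors, the log-quadratic function is thus the only polynomial choice. For the "neural" function, we construct linear programs with $2m+1$ complementary pairs and $O(m)$-bit entries on which following the path takes at least $2^{m-3}$ line segments, even in an exponentially wide neighborhood. We also show that, from a prescribed starting point, damped Newton methods that keep their residuals bounded can need exponentially many steps on a single augmented Lagrangian subproblem. This last bound holds for each of the four penalties tested by Silva and Eckstein, in the version without a primal proximal term.

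**Keywords:** smoothing methods, complementarity, augmented Lagrangians, iteration complexity

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$, and $F(x)\stackrel{\rm def}{=}Mx+q$. The subject of this paper is the number of Newton steps that smooth methods need for the linear complementarity problem

$$x\ge0\qquad F(x)\ge0\qquad\langle x,F(x)\rangle=0. \tag{1}$$

We work under the usual monotonicity and regularity conditions:

**Assumption 1.1.** $\langle d,Md\rangle\ge0$ for all $d\in\mathbb R^n$, and some $x>0$ has $F(x)>0$.

If $M=\begin{pmatrix}0&-G^{\mathsf T}\\G&0\end{pmatrix}$, then (1) expresses the optimality conditions of a linear program, and we simply call (1) a *linear program*. We measure accuracy by $\operatorname{res}(x)\stackrel{\rm def}{=}\|\min\{x,F(x)\}\|_\infty$, the minimum being componentwise.

Problem (1) is equivalent to $x=\max\{x-F(x),0\}$. The smoothing methods of Chen and Mangasarian [7] replace the plus function by a smooth function $p$, and solve

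$$H(x,\beta)\stackrel{\rm def}{=}x-\beta\,p\!\left(\frac{x-F(x)}{\beta}\right)=0 \tag{2}$$

for decreasing values of $\beta>0$, with $p$ applied componentwise. The solutions $x(\beta)$ form the *smoothing path*. A smooth method of multipliers instead solves

$$F(x)-P'(-\alpha x,y)=0 \tag{3}$$

for a stepsize $\alpha>0$ and multipliers $y>0$, and then replaces $y$ by $P'(-\alpha x,y)$. Silva and Eckstein [19] connected the two approaches through penalties of the form $P_i'(u,y_i)=y_i\,p(u/y_i)$. Their main examples correspond to

$$p_{\rm LQ}(s)=\frac{s+\sqrt{s^2+4}}2,\qquad p_{\rm N}(s)=\log_2(1+2^s). \tag{4}$$

The first is the Chen–Harker–Kanzow–Smale function. It gives the limiting case $\mu=1$ of the *log-quadratic* penalty of [3], and is the upper boundary of the corresponding envelope of penalties in [19]. The second is the *neural* function.

The purpose of smoothness in (2) and (3) is to make Newton's method applicable. Accordingly, [19] ranks penalties by their total number of Newton steps, and the experiments in both [7] and [19] favor the neural function. The convergence theory of those papers does not bound that number. It leaves open which smoothing functions, if any, make Newton's method provably efficient.

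Global linear convergence of non-interior path following was established in [5, 6], with rates that depend on the problem data. For $p_{\rm LQ}$, the smoothing path is the central path, which can be followed in polynomially many steps [13]. Xu and Burke [21] gave a polynomial interior method based on this function, and Dai et al. [8] recently proved a polynomial bound for a smoothing Newton method on symmetric cones. As far as we know, the available polynomial bounds all rest on the logarithmic barrier or on $p_{\rm LQ}$.

In the other direction, exponential lower bounds are known for central paths [1, 2, 9]. They require exponentially long data or exponentially many constraints, so they do not exclude polynomial complexity in the encoding length. Exponential examples are also known for piecewise linear parametric and regularization paths [10, 14, 16]. Neither kind of result decides the question for $p_{\rm N}$.

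This paper has three main results.

1. Within the class of smoothing functions in Assumption 2.1, polynomial path following is possible exactly when the product $p(s)(p(s)-s)$ is constant up to polylogarithmic factors (Theorem 4.4). Here the method starts on the path and its trajectory stays in a multiplicative neighborhood, the type of model used in [1, 2]. For $p_{\rm LQ}$, the product is identically 1.
2. In this model, the neural path requires exponentially many steps on linear programs with short data. The bound allows any search directions, any parameter schedule, and predictors of any polynomially bounded order (Proposition 5.1). Mixing in any fixed positive amount of $p_{\rm LQ}$ restores an $O(\sqrt n)$ bound per halving of $\beta$ (Proposition 5.2).
3. Replacing path following by a line search on the residual does not give a polynomial method, even for $p_{\rm LQ}$. From a prescribed starting point, a single system (3) with unit multipliers can require exponentially many damped Newton steps, for all four penalties of [19] (Proposition 6.4).

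Several ingredients are classical. Our linear program is a folding construction in the tradition of [4, 12, 16], and its objective resembles the sum of iterated tent maps in [22]. That trajectories near the boundary, or with very unequal weights, can imitate the simplex method was shown in [9, 15]. Jarre [11] bounded the number of segments in a descent path for Nesterov's nonconvex Chebyshev–Rosenbrock function, an idea we use in Section 6. The upper bound follows the short-step pattern of [13]. The new step is to show that any two values of $p(s)(p(s)-s)$ with a large ratio produce a hard instance through a diagonal scaling, and that this is the only obstruction.

Section 2 defines the smoothing functions, neighborhoods, and algorithm. Section 3 proves the upper bound, and Section 4 the lower bound and the characterization. Section 5 treats examples, and Section 6 turns to augmented Lagrangians.

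## 2. Smoothing functions and their paths

We start with the class of functions to be studied.

**Assumption 2.1.** The function $p:\mathbb R\to\mathbb R$ is twice continuously differentiable, and:

2.1.1. $p''>0$, $p(0)=1$, and $\rho(s)\stackrel{\rm def}{=}p(s)-\max\{s,0\}\to0$ as $|s|\to\infty$.

2.1.2. For some $s_0$, $p''$ is monotone on $(-\infty,-s_0]$ and on $[s_0,\infty)$.

The condition $p(0)=1$ only normalizes $\beta$. Both functions in (4) conform to the assumption. By convexity, $0<p'<1$ and $0<\rho\le1$. Define

$$\Gamma\stackrel{\rm def}{=}\{(p(s),\,p(s)-s)\mid s\in\mathbb R\},\qquad w(s)\stackrel{\rm def}{=}p(s)(p(s)-s).$$

Equation (2) says that $(x_i,F_i(x))\in\beta\Gamma$ for all $i$. The smaller coordinate of a point of $\Gamma$ is $\rho(s)$, and the larger is $\rho(s)+|s|\in[1,1+|s|]$. In particular, $w(s)=o(|s|)$. Moreover, for $(a,b),(a',b')\in\Gamma$,

$$b<b'\iff a>a'. \tag{5}$$

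**Definition 2.2.** The function $p$ is *log-balanced* if there are $C\ge1$ and $c\ge0$ such that

$$\frac1{\ell(s)}\le w(s)\le\ell(s)\quad\text{for all }s,\qquad\text{where }\ell(s)\stackrel{\rm def}{=}C\ln^c(3+|s|).$$

Equivalently, $\rho(s)$ equals $1/|s|$ up to polylogarithmic factors as $|s|\to\infty$.

**Definition 2.3.** Let $K\ge1$ and $\beta>0$. We write $x\in N_K(\beta)$ if there are numbers $s_1,\dots,s_n$, called *witnesses*, such that

$$\frac1K\le\frac{x_i}{\beta p(s_i)}\le K,\qquad\frac1K\le\frac{F_i(x)}{\beta(p(s_i)-s_i)}\le K,\qquad i=1,\dots,n.$$

Let $N_K\stackrel{\rm def}{=}\bigcup_{\beta>0}N_K(\beta)$. A *curve* is a continuous map from a compact interval into $\mathbb R^n$. The *degree* of a piecewise polynomial curve is the sum of the degrees of its pieces.

For $p_{\rm LQ}$, the set $N_K(\beta)$ is the familiar neighborhood of strictly feasible points with $K^{-2}\le x_iF_i(x)/\beta^2\le K^2$. In general, it contains every solution of (2) with separate parameters $\beta_i\in[\beta/K,K\beta]$ in the different rows. Its points satisfy $\operatorname{res}(x)\le K\beta$. A method that takes $k$ straight steps traces a curve of degree at most $k$.

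**Lemma 2.4.** *Suppose Assumptions 1.1 and 2.1 hold. Let all components of $x^\circ$ and $F(x^\circ)$ lie in $[1/\Omega,\Omega]$. If $x\in N_2(\beta)$ has witnesses $s_i$, and $\bar s=\max_i|s_i|$, then*

$$\beta\bar s\le2n\Omega\Big(4\beta^2\max_{|s|\le\bar s}w(s)+\Omega^2\Big). \tag{6}$$

*Furthermore, the Jacobian of $H(\cdot,\beta)$ is everywhere nonsingular, and (2) has a unique solution $x(\beta)$, which is continuous in $\beta>0$.*

**Proof:** Expanding $\langle x-x^\circ,F(x)-F(x^\circ)\rangle\ge0$ gives

$$\frac1\Omega\sum_i(x_i+F_i(x))\le\langle x,F(x)\rangle+n\Omega^2.$$

Since $x_i+F_i(x)\ge\beta|s_i|/2$ and $x_iF_i(x)\le4\beta^2w(s_i)$, we obtain (6).

The Jacobian is $D(D^{-1}-I+M)$, with $D$ diagonal and $0<D_{ii}<1$. It is nonsingular because $M$ is monotone. Uniqueness follows from (5) and monotonicity.

For existence, fix $M$ and $\beta$, and let $\mathcal Q$ be the open convex set of vectors $q$ for which (1) is strictly feasible. The set of $q$ for which (2) is solvable lies in $\mathcal Q$ and contains $\beta(I-M)\mathbf 1$. It is open by the implicit function theorem. Since $w(s)=o(|s|)$, inequality (6) bounds the solutions uniformly for $q$ near any point of $\mathcal Q$, so this set is also closed in $\mathcal Q$. It therefore equals $\mathcal Q$. Continuity in $\beta$ follows from the implicit function theorem and uniqueness. □

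Our upper bound uses the simplest algorithm for following the path.

**Smoothing path-following method (SPF):**

1. **Initialization:** Choose $\beta_0>0$ and $\gamma\in(0,1)$. Let $x^0=x(\beta_0)$ and $k=0$.
2. **Iteration:**
   (a) Let $\beta_{k+1}=(1-\gamma)\beta_k$.
   (b) Obtain $x^{k+1}$ from $x^k$ by one full Newton step for $H(\cdot,\beta_{k+1})=0$.
   (c) Increase $k$ by one and repeat.

In Sections 3–5, the starting point on the path is regarded as given.

## 3. Polynomial complexity analysis

We need two lemmas. Write $[s]\stackrel{\rm def}{=}1+|s|$ and $\omega(s)\stackrel{\rm def}{=}p'(s)(1-p'(s))$. Unmarked norms are Euclidean.

**Lemma 3.1.** *Let $p$ conform to Assumption 2.1 and be log-balanced with exponent $c$. There is $C'\ge1$ such that, for all $s$ and all $\Lambda\ge C'\ln^{4c}(3+|s|)$,*

$$p''(s)\le\frac\Lambda{[s]^3},\qquad\omega(s)\ge\frac1{\Lambda[s]^2},\qquad0<p(s)-sp'(s)\le\frac\Lambda{[s]},\qquad\rho(s)\ge\frac1{\Lambda[s]}. \tag{7}$$

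**Proof:** For $s\ne0$, we have $p(s)-sp'(s)=\rho(s)-s\rho'(s)>0$. All four functions are thus positive and continuous, so only large $|s|$ matter. Replacing $p(s)$ by $p(-s)+s$ reflects all four, so it suffices to consider large positive $s$.

We may assume $C\ge8$. Write $\ell=\ell(s)$. From $w=\rho\,(\rho+s)$,

$$\frac1{2s\ell}\le\rho(s)\le\frac\ell s.$$

On $(0,\infty)$, the function $\rho$ is convex and decreases to zero. Its second derivative $p''$ is integrable, hence eventually nonincreasing by Assumption 2.1.2. Therefore

$$-\rho'(s)\le\frac2s\rho(s/2)\le\frac{4\ell}{s^2},\qquad p''(s)\le-\frac2s\rho'(s/2)\le\frac{32\ell}{s^3},\qquad\rho(s)-s\rho'(s)\le\frac{5\ell}s.$$

Finally, let $s'=s\ell^3$. For large $s$ we have $\ell(s')\le2\ell$, so $\rho(s')\le2/(s\ell^2)\le1/(4s\ell)$. Convexity gives

$$1-p'(s)=-\rho'(s)\ge\frac{\rho(s)-\rho(s')}{s'}\ge\frac1{4s^2\ell^4}.$$

As $p'(s)\ge1/2$ for large $s$, the bound on $\omega$ follows. □

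**Lemma 3.2.** *Let $M$ be monotone, $r=H(x,\beta)$, and $s=(x-F(x))/\beta$. If $d$ is the Newton direction at $x$, and $e=d-Md$, then*

$$\sum_i\omega(s_i)e_i^2\le\sum_i\frac{r_i^2}{\omega(s_i)}.$$

**Proof:** Write $p_i'=p'(s_i)$ and $\omega_i=\omega(s_i)$. The Newton equations give $d_i=p_i'e_i-r_i$ and $(Md)_i=(p_i'-1)e_i-r_i$. Hence

$$0\le\langle d,Md\rangle=\sum_i\big(-\omega_ie_i^2-(2p_i'-1)e_ir_i+r_i^2\big).$$

Completing the square, and using $4\omega_i+(2p_i'-1)^2=1$,

$$\sum_i\left(\sqrt{\omega_i}\,e_i+\frac{(2p_i'-1)r_i}{2\sqrt{\omega_i}}\right)^2\le\sum_i\frac{r_i^2}{4\omega_i}.$$

The triangle inequality and $|2p_i'-1|\le1$ finish the proof. □

**Proposition 3.3.** *Let $p$ conform to Assumption 2.1 and be log-balanced. There is a polynomial $Q$, depending only on $p$, with the following property. Suppose (1) meets Assumption 1.1 and has rational data of encoding length at most $L$. Then SPF with $\beta_0=2^L$ and $\gamma=1/Q(L)$ reaches $\operatorname{res}(x^k)\le2^{-L}$ within $3LQ(L)$ steps, and the polygon through these iterates lies in $N_2$.*

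*If $w$ is bounded above and away from zero, one may instead take $\gamma=c_p/\sqrt n$, with $c_p>0$ depending only on $p$. Then, for any real data meeting Assumption 1.1 and any $\beta_0$, the segment from $x^{k-1}$ to $x^k$ lies in $N_2(\beta_k)$ for all $k\ge1$.*

**Proof:** We stop at the first $\beta_k\le2^{-L-1}$, so we need only consider $2^{-L-2}\le\beta\le2^L$. Standard size bounds for linear programs [18, Chapter 10] allow us to take $\ln\Omega$ polynomial in $L$ in Lemma 2.4. Since $w(s)=O(\sqrt{[s]})$, inequality (6) yields a number $S$, with $\ln S$ polynomial in $L$, such that

$$[s_i]\le S\quad\text{for all witnesses of all points of }N_2(\beta). \tag{8}$$

By Lemma 3.1, the bounds (7) hold for $[s]\le2S$ with some $\Lambda\ge1$ polynomial in $L$. Put

$$\epsilon=\frac1{24\Lambda^3},\qquad\text{and take any}\quad\gamma\le\frac\epsilon{4\Lambda\sqrt n}.$$

With $s=(x-F(x))/\beta$ and $r=H(x,\beta)$, define the proximity measure

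$$\delta(x,\beta)\stackrel{\rm def}{=}\frac1\beta\Big(\sum_i[s_i]^2r_i^2\Big)^{1/2}.$$

We first observe that

$$\delta(x,\beta)\le2\epsilon\ \text{ and }\ \max_i[s_i]\le2S\quad\Longrightarrow\quad x\in N_2(\beta)\ \text{ and }\ \max_i[s_i]\le S. \tag{9}$$

Indeed, $(x_i,F_i(x))=\beta(p(s_i),p(s_i)-s_i)+(r_i,r_i)$, and (7) gives $|r_i|\le2\epsilon\beta/[s_i]\le\beta\rho(s_i)/2$. The $s_i$ are therefore witnesses, and (8) applies.

We show by induction that $\delta(x^k,\beta_k)\le\epsilon/4$ and $\max_i[s_i]\le S$ at every iterate. Both statements hold for $k=0$. Each iteration has two parts.

1. *Reducing the parameter.* The derivative of $\beta p(u/\beta)$ with respect to $\beta$ is $p(s)-sp'(s)$ at $s=u/\beta$. While $\beta$ decreases to $(1-\gamma)\beta$, each $[s_i]$ increases by a factor of at most $1/(1-\gamma)$. By (7), $r_i$ changes by at most $\gamma\beta\Lambda/[s_i]$. Thus
$$\delta(x^k,\beta_{k+1})\le\frac{\epsilon/4+\gamma\Lambda\sqrt n}{(1-\gamma)^2}\le\epsilon,$$
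and (9) restores $\max_i[s_i]\le S$.

2. *The Newton step.* Write $x=x^k$ and $\beta=\beta_{k+1}$, and let $v_i=e_i/(\beta[s_i])$. Lemma 3.2 and (7) give $\|v\|\le\Lambda\delta(x,\beta)\le\Lambda\epsilon\le1/2$. At $x+td$, for $0\le t\le1$, the number $s_i$ becomes $s_i+tv_i[s_i]$. Its bracket therefore stays between $[s_i]/2$ and $3[s_i]/2$. By Taylor's theorem and (7),
$$|H_i(x+td,\beta)-(1-t)r_i|\le\frac{4\Lambda\beta v_i^2}{[s_i]}.$$
Consequently,
$$\delta(x+td,\beta)\le\tfrac32(1-t)\epsilon+6\Lambda^3\epsilon^2=\tfrac32(1-t)\epsilon+\tfrac14\epsilon.$$
By (9), the whole segment lies in $N_2(\beta)$, and both induction statements hold at its end.

Since $n\le L$, we may choose a polynomial $Q(L)\ge96\Lambda^4\sqrt n$. The step count follows from $\operatorname{res}(x^k)\le2\beta_k\le2^{L+1}e^{-\gamma k}$.

If $w$ is bounded above and away from zero, then $c=0$, and (7) holds on all of $\mathbb R$ with a constant $\Lambda$. The same argument then applies with $S=\infty$. □

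## 4. Lower bounds and the characterization

### 4.1. A folding program

Fix $m\ge3$ and let $\theta\stackrel{\rm def}{=}8^{-m}/4$. Consider the linear program in $z_0,\dots,z_m$

$$\begin{array}{ll}\text{maximize}&\sum_{j=1}^m8^{-j}z_j\\[2pt]\text{subject to}&z_0\ge0,\\&g_j\stackrel{\rm def}{=}2z_{j-1}-z_j\ge0,\quad h_j\stackrel{\rm def}{=}2-2z_{j-1}-z_j\ge0,\qquad j=1,\dots,m.\end{array} \tag{10}$$

Let $\nu,\lambda_j,\pi_j$ be the multipliers of $z_0,g_j,h_j$, respectively. With $\lambda_{m+1}=\pi_{m+1}=0$, stationarity of the Lagrangian reads

$$\nu=2(\pi_1-\lambda_1),\qquad\lambda_j+\pi_j=8^{-j}+2(\lambda_{j+1}-\pi_{j+1}),\quad j=1,\dots,m. \tag{11}$$

Numbering components from $0$ to $2m$, set

$$\tilde x=(z_0,h_1,\dots,h_m,\lambda_1,\dots,\lambda_m),\qquad\tilde y=(\nu,\pi_1,\dots,\pi_m,g_1,\dots,g_m).$$

Any $\tilde x\in\mathbb R^{2m+1}$ determines $z$ and $g$ by forward recursion in (10), and $\pi$ and $\nu$ by backward recursion in (11). Hence $\tilde y=\tilde M\tilde x+\tilde q$, with entries of $O(m)$ bits. This is the complementarity form of (10) in the nonnegative variables $(z_0,h)$, so $\tilde M$ has the skew-symmetric block form of Section 1.

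The problem is strictly feasible. One may take every $z_j=1/2$, together with $\lambda_1=1/32$, $\pi_1=3/32$, and $\lambda_j=\pi_j=8^{-j}/2$ for $j\ge2$.

Given integer powers of two $A,B,X,Y$ with $AB=XY$, define the *folding program with scales $A,B,X,Y$* by

$$x_0=A\tilde x_0,\quad F_0(x)=B\tilde y_0,\qquad x_i=X\tilde x_i,\quad F_i(x)=Y\tilde y_i\quad(1\le i\le2m). \tag{12}$$

Its matrix is $AB\,D^{-1}\tilde MD^{-1}$, where $D=\operatorname{diag}(A,X,\dots,X)$. It is therefore again a linear program meeting Assumption 1.1, with $n=2m+1$. If all four scales lie in $[2^{-\kappa},2^\kappa]$, its entries have $O(m+\kappa)$ bits.

We regard $z,g,h,\nu,\lambda,\pi$ as affine functions of $x$, and define the *corridor*

$$\mathcal C\stackrel{\rm def}{=}\{x\mid|\min\{\tilde x_i,\tilde y_i\}|<\theta\ \text{ for }i=1,\dots,2m\}.$$

No condition is placed on the pair with index $0$.

**Lemma 4.1.** *If $\lambda_j,\pi_j\ge-\theta$ for all $j$, then $|\nu|\le1/2$ and $|\lambda_j|,|\pi_j|\le1$. If $x\in\mathcal C$, then in addition:*

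1. *$|z_j-T^j(z_0)|\le2^j\theta$ for all $j$, where $T(z)=\min\{2z,2-2z\}$.*
2. *If $z_0\le1/4$, then $\nu\le-1/16$. If $z_0\ge3/4$, then $\nu\ge1/16$.*
3. *If $z_0=k2^{1-m}\in[0,1]$ with $k$ an integer, then $h_m<\theta$ for odd $k$, and $h_m>1$ for even $k$.*

**Proof:** We claim that

$$|\lambda_j+\pi_j-8^{-j}|\le8^{-j}/2,\qquad|\lambda_j-\pi_j|\le2\cdot8^{-j}. \tag{13}$$

The first inequality holds for $j=m$. For any $j$, it implies the second, because $|\lambda_j-\pi_j|\le\lambda_j+\pi_j+2\theta$. By (11), the second inequality for $j$ implies the first for $j-1$. This proves (13), and the bounds on $\nu,\lambda_j,\pi_j$ follow.

Now let $x\in\mathcal C$, so that $g_j,h_j,\lambda_j,\pi_j>-\theta$.

1. By (13), one of $\lambda_j,\pi_j$ is at least $8^{-j}/4\ge\theta$. The corresponding slack is less than $\theta$. Thus
$$|T(z_{j-1})-z_j|=|\min\{g_j,h_j\}|<\theta.$$
Since $T$ is 2-Lipschitz, induction gives $|z_j-T^j(z_0)|\le(2^j-1)\theta$.

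2. We have $h_1-g_1=2-4z_0$. If $z_0\le1/4$, then $h_1>1-\theta$, so $\pi_1<\theta$. Using (13),
$$\nu=4\pi_1-2(\lambda_1+\pi_1)\le4\theta-1/8\le-1/16.$$
The other case is symmetric.

3. Here $T^{m-1}(z_0)$ equals $1$ for odd $k$ and $0$ for even $k$. The assertion follows from part 1 and the identity
$$h_m=\min\{g_m,h_m\}+\max\{2-4z_{m-1},0\}.\qquad\square$$

**Lemma 4.2.** *Let $J$ be $[0,1/4]$ or $[3/4,1]$. Suppose that $z_0$ passes from one end of $J$ to the other along a curve, and that all points of the curve with $z_0\in J$ lie in $\mathcal C$. Then there are $2^{m-3}+1$ successive points of the curve at which, alternately, $h_m<\theta$ and $h_m>1$. If the curve is piecewise polynomial, its degree is at least $2^{m-3}$.*

**Proof:** Starting from one end of $J$, take the first times at which $z_0$ equals the successive multiples of $2^{1-m}$ in $J$, and apply part 3 of Lemma 4.1.

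Between each two consecutive times, take the first zero of $h_m-1/2$. It is a root of a polynomial piece on which $h_m-1/2$ does not vanish identically. These $2^{m-3}$ roots are distinct, and a piece of degree $d$ accounts for at most $d$ of them. □

### 4.2. Necessity of log-balance

The next result scales the pair with index $0$ to a place where $w$ is large, and all other pairs to a place where $w$ is small.

**Proposition 4.3.** *Let $p$ conform to Assumption 2.1, and let $m\ge3$ and $K\ge1$. Suppose $(a_1,b_1),(a_2,b_2)\in\Gamma$ satisfy*

$$a_2b_2\ge2^{6m+7}K^4a_1b_1. \tag{14}$$

*Choose powers of two with*

$$\frac{a_2}{2K}<A\le\frac{a_2}K,\qquad\frac{b_2}{2K}<B\le\frac{b_2}K,\qquad\frac{Ka_1}\theta<X\le\frac{2Ka_1}\theta,$$

*and let $Y=AB/X$. In the folding program with these scales, consider any curve in $N_K$ from a point $x(\beta)$ with $\beta\ge1$ to a point with $\operatorname{res}(x)<\theta\min\{A,B,X,Y\}$. The conclusions of Lemma 4.2 hold for this curve.*

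**Proof:** Since $2^{6m+7}=8/\theta^2$, condition (14) gives

$$Y>\frac{a_2b_2\theta}{8K^3a_1}\ge\frac{Kb_1}\theta.$$

Take any $x\in N_K(\beta)$. Both $x$ and $F(x)$ are positive, so $\nu\le1/2$ by Lemma 4.1. There are two cases.

1. $\beta\ge1$. There is $(a,b)\in\Gamma$ with $x_0\ge a/K$ and $F_0(x)\ge b/K$. Then $b\le KB\nu<b_2$, so $a>a_2$ by (5). Hence $z_0=x_0/A>1$.

2. $\beta<1$. For each $i\ge1$, there is $(a,b)\in\Gamma$ with $x_i\le Ka$ and $F_i(x)\le Kb$. By (5), either $a\le a_1$ or $b\le b_1$. Thus $\tilde x_i<\theta$ or $\tilde y_i<\theta$, and $x\in\mathcal C$.

It follows that the curve starts with $z_0>1$, and that all its points with $z_0\le1$ lie in $\mathcal C$.

At its final point, $|\min\{\tilde x_i,\tilde y_i\}|<\theta$ for every $i$, including $i=0$. Part 2 of Lemma 4.1 then forces $z_0<3/4$. Lemma 4.2 therefore applies with $J=[3/4,1]$. □

We can now prove the characterization.

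**Theorem 4.4.** *For $p$ conforming to Assumption 2.1, the following are equivalent:*

*(a) $p$ is log-balanced.*

*(b) There is a polynomial $Q$ such that, for every rational problem (1) meeting Assumption 1.1 and of encoding length at most $L$, SPF with $\beta_0=2^L$ and $\gamma=1/Q(L)$ reaches $\operatorname{res}(x)\le2^{-L}$ within $3LQ(L)$ steps, along a polygon in $N_2$.*

*(c) There is a polynomial $Q$ such that, for every rational linear program meeting Assumption 1.1 and of encoding length at most $L$, some piecewise polynomial curve of degree at most $Q(L)$ in $N_{Q(L)}$ joins $x(2^L)$ to a point with $\operatorname{res}(x)\le2^{-L}$.*

**Proof:** Proposition 3.3 shows that (a) implies (b), and (b) clearly implies (c).

Suppose (c) holds, with $Q(L)\le C_1L^d$. Take any $s$ with $|\log_2w(s)|\ge37$, and define the integer $m\ge3$ by

$$10m+7\le|\log_2w(s)|<10m+17.$$

The points $(1,1)$ and $(p(s),p(s)-s)$ of $\Gamma$, in the appropriate order, satisfy (14) with $K=2^m$. The larger coordinate of the second point lies in $[1,1+|s|]$, and the product of its coordinates is $w(s)$. The logarithms of all four scales in Proposition 4.3 are therefore $O(m+\ln(3+|s|))$ in absolute value.

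For a sufficiently large absolute constant $C_2$, the number

$$L=\lceil C_2m^3\ln(3+|s|)\rceil$$

thus bounds the encoding length of the folding program and satisfies $2^{-L}<\theta\min\{A,B,X,Y\}$.

If $Q(L)\le K$, the curve provided by (c) lies in $N_K$, and Proposition 4.3 gives $Q(L)\ge2^{m-3}$. If $Q(L)>K$, the same inequality is immediate. Hence

$$2^m\le C_3m^{3d}\ln^d(3+|s|),\qquad\text{and so}\qquad2^{m/2}\le C_4\ln^d(3+|s|),$$

with constants independent of $s$. We conclude that

$$\max\{w(s),1/w(s)\}<2^{10m+17}\le C_5\ln^{20d}(3+|s|).$$

For all remaining $s$, the left side is less than $2^{37}$. This proves (a). □

## 5. Examples of smoothing functions

For $p_{\rm LQ}$ we have $w\equiv1$, and Proposition 3.3 gives the familiar $O(\sqrt n)$ steps per halving of $\beta$. Other common choices behave very differently.

### 5.1. The neural function

**Proposition 5.1.** *Let $p=p_{\rm N}$. There is an absolute constant $c_0$ such that, for each $m\ge3$, some strictly feasible linear program with $n=2m+1$ and $O(m)$-bit entries has the following property. Every piecewise polynomial curve in $N_{2^m}$ from a point $x(\beta)$ with $\beta\ge1$ to a point with $\operatorname{res}(x)\le2^{-c_0m}$ has degree at least $2^{m-3}$.*

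**Proof:** For $s\ge0$, we have $w(s)\le(s+1)2^{-s}/\ln2$. Thus $w(15m)\le2^{-10m-7}$ for $m\ge3$. Apply Proposition 4.3 with $K=2^m$, $(a_2,b_2)=(1,1)$, and $(a_1,b_1)$ the point of $\Gamma$ with $s=15m$. All four scales have logarithms of size $O(m)$. □

The obstruction does not depend on the iterates being feasible. The path itself is a curve covered by Proposition 4.3, so its coordinate $x_m(\beta)=Xh_m$ alternates $2^{m-3}$ times between values below $\theta X$ and above $X$. Here $X>2^{m+2}$. Any curve that tracks this portion of the path pointwise to within distance $2^m$ must therefore cross the hyperplane $x_m=X/2$ at least $2^{m-3}$ times.

### 5.2. Other tails

The conclusion of Proposition 5.1 holds, with constants depending on $p$, whenever Assumption 2.1 holds and

$$\liminf_{s\to\infty}\frac{|\ln w(s)|}{\ln s}>0.$$

Indeed, by continuity there is then an $s$ with $0\le s\le2^{O(m)}$ and $|\log_2w(s)|=10m+7$, and Proposition 4.3 applies as before. This covers Gaussian smoothing. It also covers every power tail $p''(s)\asymp s^{-r}$ with $r>2$ and $r\ne3$, since then $w(s)\asymp s^{3-r}$. Power tails heavier than that of $p_{\rm LQ}$ thus fail, just as lighter ones do.

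A light tail can be repaired by a small perturbation.

**Proposition 5.2.** *Let $p\le p_{\rm LQ}$ conform to Assumption 2.1, and fix $\eta\in(0,1]$. For $p_\eta=(1-\eta)p+\eta p_{\rm LQ}$ and any problem meeting Assumption 1.1, SPF follows the path in $N_2$ with $O(\sqrt n)$ steps per halving of $\beta$. The constant depends only on $p$ and $\eta$.*

**Proof:** The function $p_\eta$ conforms to Assumption 2.1. For each $s$, both coordinates of the corresponding point of its curve lie between $\eta$ and $1$ times those for $p_{\rm LQ}$. Hence $\eta^2\le w\le1$, and the second part of Proposition 3.3 applies. □

The inequality $p_{\rm N}\le p_{\rm LQ}$ follows from [19, inequality (36)], so this repair is available for the neural function.

Proposition 5.2 also explains why some restriction on the neighborhood is needed in Theorem 4.4. The additive neighborhood $\|H(x,\beta)\|_\infty\le\eta\beta$ of the neural path contains the entire path of $p_\eta$, which is easy to follow. Our path lower bounds make no claim about methods that move to a different path in this way.

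## 6. Penalties and multiplier methods

### 6.1. Augmented Lagrangian trajectories

The same oscillation occurs when one increases the penalty parameter of an augmented Lagrangian. Let $\psi$ be either $p_{\rm N}$ or the exponential function, and let $\Psi(u)=\int_{-\infty}^u\psi$. Multiply the constraints $g_j,h_j\ge0$ of (10) by $X=\theta^{-2}$. With unit multipliers, the augmented Lagrangian of the resulting program is

$$\Phi_\alpha(z)=-\sum_{j=1}^m8^{-j}z_j+\frac1\alpha\Big(\Psi(-\alpha z_0)+\sum_{j=1}^m\big(\Psi(-\alpha Xg_j)+\Psi(-\alpha Xh_j)\big)\Big).$$

**Proposition 6.1.** *For either choice of $\psi$ and any $m\ge3$, the function $\Phi_\alpha$ has a unique minimizer, continuous in $\alpha>0$. As $\alpha$ increases from $1/2$ to $8$, this minimizer crosses the hyperplane $h_m=1/2$ at least $2^{m-3}$ times.*

**Proof:** A positive solution of (11) expresses the linear part of $\Phi_\alpha$ as a constant plus a positive combination of $z_0,g_j,h_j$. Since $\Psi$ is nonnegative and superlinear at $+\infty$, the function $\Phi_\alpha$ is coercive. Its Hessian is positive definite, which proves the first assertion.

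At the minimizer, (11) holds with the positive numbers

$$\nu=\psi(-\alpha z_0),\qquad\lambda_j=X\psi(-\alpha Xg_j),\qquad\pi_j=X\psi(-\alpha Xh_j).$$

Lemma 4.1 gives $\nu\le1/2$ and $\lambda_j,\pi_j\le1$. As $\psi$ is increasing and $\psi(0)=1$, it follows that $z_0,g_j,h_j>0$.

Both choices satisfy $1+u\le\psi(u)\le2^{u+1}$ for $u\le0$. If $\alpha\ge1/2$ and $g_j\ge\theta$, then

$$\lambda_j\le2\theta^{-2}2^{-1/(2\theta)}<\theta,$$

and likewise for $h_j$ and $\pi_j$. The minimizer and its multipliers therefore lie in the corridor.

At $\alpha=1/2$, the inequality $1-\alpha z_0\le\nu\le1/2$ gives $z_0\ge1$. At $\alpha=8$, having $z_0\ge3/4$ would give $\nu\le1/32$, contrary to part 2 of Lemma 4.1. Lemma 4.2 now applies. □

### 6.2. Newton methods with line searches

The experiments in [19] solve (3) by Newton's method with a line search. We now treat such iterations directly, without requiring them to follow a path. For $R\ge1$, let

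$$W_R\stackrel{\rm def}{=}\{(a,b)\mid b\ge-R,\ \ \min\{a,b\}\le R,\ \ a\ge-R(1+|b|)\}.$$

**Definition 6.2.** A sequence $\{x^k\}$ is an *$R$-bounded Newton sequence* if, for each $k$, there are concave functions $\phi_i:\mathbb R^2\to\mathbb R$ and a number $K$ such that the map $E(x)=(\phi_i(x_i,F_i(x)))_i$ satisfies:

1. $|\phi_i(a,b)|\le K$ implies $(a,b)\in W_R$.
2. $x^{k+1}=x^k+t_kd$, where $0\le t_k\le1$ and $Vd=-E(x^k)$ for a matrix $V$ whose $i$th row is a supergradient of $E_i$ at $x^k$.
3. $\|E(x^k)\|_\infty\le K$ and $\|E(x^{k+1})\|_\infty\le K$.

When $E$ is differentiable, condition 2 describes the ordinary damped Newton step. Condition 3 permits both monotone and nonmonotone line searches.

**Lemma 6.3.** *Every point $x$ of the polygon through an $R$-bounded Newton sequence has $(x_i,F_i(x))\in W_R$ for all $i$.*

**Proof:** Each $E_i$ is concave. On the segment from $x^k$ to $x^{k+1}$, it is therefore at least the smaller of its endpoint values, and hence at least $-K$. The supergradient inequality gives $E_i(x^k+td)\le(1-t)E_i(x^k)\le K$. Now apply condition 1. □

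**Proposition 6.4.** *Let $m\ge3$, and let $R\ge1$ be a power of two. There are a strictly feasible linear program with $n=2m+1$ and a point $x^0\ge0$ with $\|F(x^0)\|\le6$, all with entries of $O(m+\log R)$ bits, such that every $R$-bounded Newton sequence starting at $x^0$ satisfies*

$$\min_iF_i(x^k)\le-1\qquad\text{for all }k<2^{m-3}.$$

**Proof:** Use the folding program with

$$Y=2R/\theta,\qquad X=2^{m+3}Y^2,\qquad B=16,\qquad A=XY/16.$$

Let $x^0$ correspond to $z=0$ and $\pi=0$. Then $g_j=0$, $h_j=2$, and $\lambda_j=8^{-j}+2\lambda_{j+1}>0$, with $\lambda_1<1/6$. Thus $x^0\ge0$, $x^0\in\mathcal C$, and $F(x^0)=(-32\lambda_1,0,\dots,0)$.

Consider the polygon through the iterates, stopped at the first point where $z_0=1/4$, if there is one. We claim that it stays in $\mathcal C$.

Let $x$ be a point of this polygon that lies in $\mathcal C$. Lemma 4.1 gives $|F_0(x)|\le8$, so Lemma 6.3 gives $z_0\ge-9R/A\ge-1$. Since $|T(z)|\le2|z|$, part 1 of Lemma 4.1 yields $|z_j|\le2^{j+1}$, and hence $|g_j|\le2^{j+2}$. Together with $|\pi_j|\le1$, this shows that $|F_i(x)|\le2^{m+2}Y$ for $i\ge1$.

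Using Lemma 6.3 again, we obtain for $i\ge1$ that

$$\tilde y_i\ge-\frac RY=-\frac\theta2,\qquad\tilde x_i\ge-\frac{R(1+2^{m+2}Y)}X\ge-\frac\theta2,\qquad\min\{\tilde x_i,\tilde y_i\}\le\frac RY=\frac\theta2.$$

Thus, whenever $\max_{i\ge1}|\min\{\tilde x_i,\tilde y_i\}|$ is less than $\theta$ on the polygon, it is at most $\theta/2$. This quantity is continuous and starts at zero, so the claim follows.

By Lemma 4.2, reaching $z_0=1/4$ takes at least $2^{m-3}$ segments. For $k<2^{m-3}$, the iterate $x^k$ therefore lies in $\mathcal C$ with $z_0<1/4$. Part 2 of Lemma 4.1 gives $F_0(x^k)=16\nu\le-1$. □

We close with three applications.

1. *Augmented Lagrangians.* Consider (3) with $y=\mathbf 1$, the initial multipliers used in [19], and let $\phi_i(a,b)=b-P_i'(-\alpha a,1)$. For the log-quadratic, neural, cubic, and modified exponential penalties of [19], the function $P_i'(\cdot,1)$ is convex, nonnegative, and nondecreasing. It has value $1$ and some slope $\sigma>0$ at zero.

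   Suppose $|\phi_i(a,b)|\le K$. Then $b\ge-K$. If $a\ge0$, then $b\le K+1$, while if $a<0$, then $\sigma\alpha|a|\le|b|+K$. Condition 1 of Definition 6.2 thus holds whenever
   $$R\ge(K+1)\max\{1,1/(\sigma\alpha)\}.$$
   Since $x^0\ge0$, the initial residual of (3) has norm at most $6+\sqrt n$. Take $K=2^m(6+\sqrt n)$. A single instance with $O(m)$-bit entries then serves for all four penalties, all $\alpha$ with $\sigma\alpha\ge2^{-m}$, and all steplengths in $[0,1]$ that keep the residual norm within $2^m$ times its initial value. On this instance, the residual norm of the *first* subproblem is at least $1$ for all $k<2^{m-3}$.

2. *Smoothing methods.* The concave function $\phi(a,b)=a-\beta p((a-b)/\beta)$ differs from $\min\{a,b\}$ by at most $\beta$. Proposition 6.4 therefore applies, with $R\ge2K$, to damped Newton steps on (2) whenever the parameters and residuals remain at most $K$. The function $p$ and the parameter $\beta$ may change at every step.

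3. *Semismooth methods.* The same conclusion holds for $\phi(a,b)=\min\{a,b\}$. It also holds for the concave Fischer–Burmeister function $\phi(a,b)=a+b-\sqrt{a^2+b^2}$, which satisfies $|\min\{a,b\}|\le2|\phi(a,b)|$ [20].

Proposition 6.4 concerns a prescribed starting point. It does not cover a primal proximal term, as in [17, 19], or multiplier updates made before the first subproblem is solved. All our lower bounds are worst-case results on badly scaled problems, so they are consistent with the favorable experience with the neural function in [7, 19].

## References

1. X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," SIAM Journal on Applied Algebra and Geometry, vol. 2, pp. 140–178, 2018.
2. X. Allamigeon, S. Gaubert, and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial," in Proceedings of the 54th ACM Symposium on Theory of Computing, 2022.
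3. A. Auslender, M. Teboulle, and S. Ben-Tiba, "Interior proximal and multiplier methods based on second order homogeneous kernels," Mathematics of Operations Research, vol. 24, pp. 645–668, 1999.
4. A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," Mathematics of Operations Research, vol. 26, pp. 193–205, 2001.
5. J.V. Burke and S. Xu, "The global linear convergence of a noninterior path-following algorithm for linear complementarity problems," Mathematics of Operations Research, vol. 23, pp. 719–734, 1998.
6. B. Chen and N. Xiu, "A global linear and local quadratic noninterior continuation method for nonlinear complementarity problems based on Chen–Mangasarian smoothing functions," SIAM Journal on Optimization, vol. 9, pp. 605–623, 1999.
7. C. Chen and O.L. Mangasarian, "A class of smoothing functions for nonlinear and mixed complementarity problems," Computational Optimization and Applications, vol. 5, pp. 97–138, 1996.
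8. Y.-H. Dai, R. Diao, X.-W. Liu, and R.-J. Zhang, "Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming," arXiv:2604.04376, 2026.
9. A. Deza, E. Nematollahi, and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," Mathematical Programming, vol. 113, pp. 1–14, 2008.
10. B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," Journal of Computational Geometry, vol. 3, pp. 168–195, 2012.
11. F. Jarre, "On Nesterov's smooth Chebyshev–Rosenbrock function," Optimization Methods and Software, vol. 28, pp. 478–484, 2013.
12. V. Klee and G.J. Minty, "How good is the simplex algorithm?" in Inequalities III. Academic Press, 1972, pp. 159–175.
13. M. Kojima, S. Mizuno, and A. Yoshise, "A polynomial-time algorithm for a class of linear complementarity problems," Mathematical Programming, vol. 44, pp. 1–26, 1989.
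14. J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in Proceedings of the 29th International Conference on Machine Learning, 2012.
15. N. Megiddo and M. Shub, "Boundary behavior of interior point algorithms in linear programming," Mathematics of Operations Research, vol. 14, pp. 97–146, 1989.
16. K.G. Murty, "Computational complexity of parametric linear programming," Mathematical Programming, vol. 19, pp. 213–219, 1980.
17. R.T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming," Mathematics of Operations Research, vol. 1, pp. 97–116, 1976.
18. A. Schrijver, Theory of Linear and Integer Programming. Wiley: Chichester, 1986.
19. P.J.S. Silva and J. Eckstein, "Double-regularization proximal methods, with complementarity applications," Computational Optimization and Applications, vol. 33, pp. 115–156, 2006.
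20. P. Tseng, "Growth behavior of a class of merit functions for the nonlinear complementarity problem," Journal of Optimization Theory and Applications, vol. 89, pp. 17–37, 1996.
21. S. Xu and J.V. Burke, "A polynomial time interior-point path-following algorithm for LCP based on Chen–Harker–Kanzow smoothing techniques," Mathematical Programming, vol. 86, pp. 91–103, 1999.
22. D. Yarotsky, "Error bounds for approximations with deep ReLU networks," Neural Networks, vol. 94, pp. 103–114, 2017.
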